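\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\bf R}}
\def\T{{\rm T}}
\def\diag{{\rm diag}}

\title{Constrained LQR Design Below the Square Root of the Horizon:
an Interior-Point Arc-Search Method and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An LQR problem with $m$ saturating inputs and horizon $N$ is a convex quadratic program with
box constraints. The known bound for interior-point methods is $O(\sqrt{mN})$ iterations per
digit of accuracy, but the observed counts hardly depend on $N$. We will show that the poles
of the plant on the unit circle decide whether the factor $\sqrt N$ is real. We give an
arc-search algorithm that reduces the duality gap by a factor $\epsilon$ in
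$O(\sqrt{m(1+\tau)}\log(1/\epsilon))$ iterations, where $\tau$ measures the memory of the plant.
For a stable plant this bound is independent of the horizon, the input matrix, the input
weight, the initial state, and the references. It is optimal as a function of $m$ and $\tau$
among path-following methods with two-sided neighborhoods. For a stabilizable plant with no pole on
the unit circle, the algorithm needs $O(\log^{3/2}(N/\epsilon))$ iterations when it is given an
input sequence with a fixed saturation margin and polynomial cost. Conversely, {\it every}
stabilizable plant with a pole on the unit circle has tracking problems of this kind on which
every such method, using lines or arcs of bounded degree, needs $\Omega(\sqrt{N/\log N})$
steps to reduce the gap by a constant factor.
\end{abstract}

\section{Introduction}

Actuators saturate, and an LQR or model predictive controller that respects their limits has to
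solve a convex quadratic program at every sampling instant. The sampling period must cover the
worst case of this computation. Interior-point methods are attractive here because one iteration
is a Riccati recursion, whose cost is linear in the horizon $N$ \cite{wright93,rwr98}. The
remaining question is how the number of iterations depends on $N$.

In \cite{yang13}, the states are eliminated and the resulting problem with $n=Nm$ variables and
box constraints is solved by searching along ellipses, in $O(\sqrt{n}\log(1/\epsilon))$ iterations.
For the example of that paper, with $N=500$, the theory allows more than a thousand iterations per
digit, and the whole computation takes $27$. Similar observations are common \cite{wb10,wu26}.
Later work has made the $O(\sqrt n)$ iterations cheaper \cite{dly20,wu25}. Their number has been
reduced for linear programs of small rank \cite{ls19}, and to about $n^{1/3}$ for M-matrices with
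one-sided constraints \cite{vladu25}. Neither class contains the constrained LQR problem.

Bounds that do not grow with $N$ are known in related settings. For first-order methods they
follow from bounds on the condition number of the Hessian \cite{mkc20}, and they deteriorate with
that number. Interior-point methods in function space treat mesh refinement on a fixed time
interval \cite{weiser05}. Exponential decay of sensitivity along the horizon is proved in
\cite{saz22} under uniform regularity assumptions. On the negative side, there are specially
constructed linear programs on which long-step methods need $\Omega(n^{1/3})$ iterations
\cite{ty96}, and methods with small neighborhoods need nearly $\sqrt n$ \cite{dnt08}. These
constructions choose the constraint matrix, so they give no information about a prescribed plant.

In this paper, we will determine for every stabilizable plant whether the worst-case count is
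polylogarithmic in $N$ or of order $\sqrt N$. Up to logarithms, no other growth occurs.
\begin{enumerate}
\item The horizon in the classical bound can be replaced by the memory $\tau$ of the plant, with
an explicit constant (Theorem \ref{memory}). The new bound cannot be improved as a function of
$m$ and $\tau$ (Theorem \ref{sharp}).
\item If no pole is on the unit circle, the count is polylogarithmic in $N$, even when the plant is
unstable. For regulation from a fixed initial state, it is logarithmic for every stabilizable
plant (Theorem \ref{hyper}). These two results assume that an admissible input sequence is given.
\item If a pole is on the unit circle, as it is for an integrator or an undamped oscillator, then
some references of polynomial size force $\Omega(\sqrt{N/\log N})$ steps (Theorem \ref{lower}).
The factor $\sqrt n$ of \cite{yang13} is also attained on a regulator problem with a fixed plant
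(Theorem \ref{regul}).
\end{enumerate}
The lower bounds allow arbitrary search directions and arcs of any fixed degree in any two-sided
neighborhood of the central path. Our algorithm uses the ellipse and the corrector of
\cite{yang13}. The new ingredient is a norm that measures centrality only over a window of the
horizon, and in which the Newton system is bounded however close the iterate is to the boundary.

Section 2 collects notations and technical lemmas. Section 3 states the design problem, and
Section 4 describes its central path. Section 5 presents the algorithm, and Section 6 proves the
upper bounds. Section 7 gives the lower bounds. Section 8 discusses two examples, and Section 9
concludes. The longer proofs are in the appendix.

\section{Some Notations and Technical Lemmas}

We write $e$ for a vector of ones, $\circ$ for the element-wise product, and $\|\cdot\|$ for the
Euclidean or spectral norm. Quotients of vectors are element-wise. Our vectors and matrices are
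divided into blocks indexed by the {\it stages} $k=0,\ldots,N-1$. A {\it stage norm} is a norm
\[
\|h\|_*=\phi(\|h_0\|,\ldots,\|h_{N-1}\|),
\]
where $\phi$ is a norm on $\R^N$ that is nondecreasing in the absolute value of each argument and
is at least the maximum norm. The same symbol denotes the induced matrix norm. The first lemma
is immediate from the definition.

\begin{lemma}\label{stage}
For a stage norm, $\|h\|_\infty\le\|h\|_*$ and $\|g\circ h\|_*\le\|g\|_\infty\|h\|_*$. A block
diagonal matrix $U$ has $\|U\|_*\le\|U\|$.
\end{lemma}

The next lemma is a simple form of a result in \cite{dms84}.

\begin{lemma}\label{decay}
If $Y$ is symmetric and block tridiagonal, and $c_1I\le Y\le c_2I$ with $0<c_1<c_2$, then
$\|(Y^{-1})_{kl}\|\le c_1^{-1}(1-c_1/c_2)^{|k-l|}$.
\end{lemma}
\begin{proof}
In $Y^{-1}=c_2^{-1}\sum_{j\ge0}(I-Y/c_2)^j$, the terms with $j<|k-l|$ have a zero block $(k,l)$.
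\end{proof}

\begin{lemma}\label{onto}
If every vector $g$ can be written as $g=V\xi$ with $\|\xi\|^2\le C\|g\|^2$, then $VV^\T\ge I/C$.
\end{lemma}
\begin{proof}
$\|g\|^2=(V^\T g)^\T\xi\le\sqrt C\,\|V^\T g\|\,\|g\|$.
\end{proof}

\begin{lemma}\label{poly}
Let $f$ and $g$ be real polynomials of degree at most $q$ with $1\le fg\le\beta$ on $[0,1]$. Then
$|f'/f|\le16q^3\beta$ on $[0,1]$.
\end{lemma}
\begin{proof}
Markov's inequality for polynomials of degree at most $2q$ gives $|(fg)^{(j)}|\le(8q^2)^j\beta$ on
$[0,1]$. Let $s\in[0,1]$, and let $\zeta$ be complex with $|\zeta-s|\le1/(16q^2\beta)$. Taylor's formula gives
\[
|(fg)(\zeta)-(fg)(s)|\le\beta\left(\exp(1/(2\beta))-1\right)<1,
\]
so $f(\zeta)\ne0$. The claim follows because $f'(s)/f(s)$ is the sum of $1/(s-\zeta)$ over the roots
$\zeta$ of $f$.
\end{proof}

\section{Constrained LQR and Convex QP with Box Constraints}

Let $x_k\in\R^r$ be the state and $u_k\in\R^m$ the input of the system
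\begin{equation}
x_{k+1}=Ax_k+Bu_k,\qquad -e\le u_k\le e,\qquad k=0,\ldots,N-1.
\label{sys}
\end{equation}
Let $P$, $Q$, $R$ be positive definite, $Q_k=Q$ for $k<N$, and $Q_N=P$. Given $x_0$ and the
references $x^{\rm ref}$ and $u^{\rm ref}$, we minimize
\begin{equation}
J(u)=\frac12\sum_{k=1}^{N}(x_k-x_k^{\rm ref})^\T Q_k(x_k-x_k^{\rm ref})
+\frac12\sum_{k=0}^{N-1}(u_k-u_k^{\rm ref})^\T R(u_k-u_k^{\rm ref}).
\label{cost}
\end{equation}
The {\it regulator problem} of \cite{yang13} is the case of zero references. We call $(A,B,P,Q,R)$ the
{\it plant}, and the eigenvalues of $A$ its poles.

Stage $k$ contains $u_k$ and $x_{k+1}$. Let $n=Nm$, $u=(u_0,\ldots,u_{N-1})$, and
$x=(x_1,\ldots,x_N)$. Let $\bar B$, $\bar Q$, $\bar R$ be the block diagonal matrices with blocks
$B$, $Q_{k+1}$, $R$. Let $\bar A$ have the blocks $A$ on its first subdiagonal and zeros elsewhere,
and set $M=I-\bar A$. The response to $u$ from rest is $\Phi u$, where $\Phi=M^{-1}\bar B$. Up to a
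constant, the problem is
\begin{equation}
\min\ \frac12u^\T Hu+c^\T u\quad\mbox{subject to}\quad -e\le u\le e,\qquad H=\bar R+\Phi^\T\bar Q\Phi .
\label{QP}
\end{equation}
For state sequences we write $\langle x,x'\rangle=x^\T\bar Qx'$ and $|x|_Q=\langle x,x\rangle^{1/2}$. The
{\it memory} of the plant is
\begin{equation}
\tau=\max_{|x|_Q=1}|(M^{-1}-I)x|_Q\ \le\ \left(\|\bar Q\|\,\|\bar Q^{-1}\|\right)^{1/2}\sum_{j=1}^{N-1}\|A^j\|,
\label{tau}
\end{equation}
where the inequality follows from $M^{-1}-I=\sum_{j\ge1}\bar A^j$. It does not involve $B$ or $R$.
If all poles are inside the unit circle, it is bounded independently of $N$.

\section{Central Path of Convex QP with Box Constraints}

Let $y=e-u$ and $z=e+u$ be the slacks, with multipliers $\lambda$ and $\gamma$, and put $p=(y,z)$ and
$\omega=(\lambda,\gamma)$. Each of their components belongs to the stage of its input. The strictly
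feasible set is
\[
{\cal F}^o=\{(u,p,\omega):\ Hu+c+\lambda-\gamma=0,\ p=(e-u,e+u),\ (p,\omega)>0\},
\]
and $\mu=p^\T\omega/(2n)$. For points of ${\cal F}^o$ we have the standard relations
\begin{equation}
J(u)-\min J\le p^\T\omega,\qquad (p-p')^\T(\omega-\omega')=(u-u')^\T H(u-u')\ge0.
\label{gap}
\end{equation}
For every vector $\pi>0$, exactly one point of ${\cal F}^o$ has $p\circ\omega=\pi$. Its input minimizes
the strictly convex function $J-\sum_j\pi_j\log p_j$, and the point depends smoothly on $\pi$.

Given an initial point, put $w=p^0\circ\omega^0$ and $\chi=\max_jw_j/\min_jw_j$. As in \cite{jrtv96}, we
follow the weighted central path through this point,
\begin{equation}
p\circ\omega=tw,\qquad 0<t\le1.
\label{path}
\end{equation}
The {\it Newton direction with right-hand side $g$} is the solution of
\begin{equation}
H\Delta u=\Delta\gamma-\Delta\lambda,\qquad \Delta p=(-\Delta u,\Delta u),\qquad
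\frac{\Delta p}{p}+\frac{\Delta\omega}{\omega}=g.
\label{newton}
\end{equation}
With $E_0=[-I,\ I]^\T$ and $D=\diag(\lambda/y+\gamma/z)$, this reduces to
$(H+D)\Delta u=E_0^\T(\omega\circ g)$. It is an unconstrained LQR problem, solved by a Riccati
recursion in $O(N(r+m)^3)$ operations \cite{rwr98}. We denote by $D(t)$ the matrix $D$ on the path
(\ref{path}), and define
\[
S(D)=D^{1/2}(H+D)^{-1}D^{1/2},\qquad 0\le S(D)\le I.
\]

Fix a stage norm and a number $\rho\ge1$. With $e\in\R^{2n}$, set
\begin{equation}
\nu=\|e\|_*,\qquad \Theta=1+1.06\rho\sqrt\chi>2,\qquad \theta=\frac1{10\Theta^2}<\frac1{40},
\label{par}
\end{equation}
and define the neighborhoods
\[
{\cal N}(t,\theta)=\left\{(u,p,\omega)\in{\cal F}^o:\ \left\|\frac{p\circ\omega}{tw}-e\right\|_*\le\theta\right\}.
\]
The analysis rests on the condition
\begin{equation}
\|S(D)\|_*\le\rho\quad\mbox{for all diagonal $D$ with}\quad \tfrac12D(t)\le D\le2D(t).
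\label{cond}
\end{equation}
The Euclidean norm always satisfies it, with $\rho=1$ and $\nu=\sqrt{2n}$. Section 6 supplies norms
with a much smaller $\nu$.

\begin{lemma}\label{size}
If (\ref{cond}) holds, then at every point of ${\cal N}(t,2\theta)$ the solution of (\ref{newton})
satisfies $\|\Delta p/p\|_*\le\Theta\|g\|_*$ and $\|\Delta\omega/\omega\|_*\le\Theta\|g\|_*$.
\end{lemma}
\begin{proof}
Let $\pi=p\circ\omega$ and $U=\diag(\omega/p)^{1/2}E_0D^{-1/2}$. The matrix $U$ is block diagonal, $U^\T U=I$, and
\[
\Delta p/p=\diag(\pi)^{-1/2}\,U\,S(D)\,U^\T\diag(\pi)^{1/2}g.
\]
In ${\cal N}(t,2\theta)$ we have $\max_j\pi_j/\min_j\pi_j\le(21/19)\chi\le1.06^2\chi$. Since
$\Delta\omega/\omega=g-\Delta p/p$, Lemma \ref{stage} proves the claim at the points whose $D$ is in the
range of (\ref{cond}).

To see that every point is of this kind, consider the points with products
$\pi_s=tw+s(\pi-tw)$, $0\le s\le1$. They lie in ${\cal N}(t,2\theta)$. Their derivative with respect to $s$ solves
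(\ref{newton}) with $g=(\pi-tw)/\pi_s$, and $\|g\|_*\le2.11\theta$. As long as $D$ is in the range, the
logarithm of each component of $(p,\omega)$ changes at a rate of at most $2.11\Theta\theta<0.11$.
Starting from $D(t)$, the entries of $D$ then change by a factor of at most $\exp(0.22)<2$.
Therefore $D$ cannot leave the range.
\end{proof}

\section{An Arc-search Algorithm for Constrained LQR}

\begin{algorithm}\label{alg}{\bf (Arc-search in a stage norm)}\\*
Data: an initial point in ${\cal F}^o$, the numbers (\ref{par}), $0<\epsilon\le1$, and $t=1$.\\
{\bf while} $t\,e^\T w>\epsilon/2$
\begin{itemize}
\item[] Step 1: Solve (\ref{newton}) with $g=e$ to get $(\dot u,\dot p,\dot\omega)$, and with
$g=-2(\dot p/p)\circ(\dot\omega/\omega)$ to get $(\ddot u,\ddot p,\ddot\omega)$.
\item[] Step 2: With $\sin(\alpha)=1/(4\Theta^2\nu)$, move to
\[
(u,p,\omega)-(\dot u,\dot p,\dot\omega)\sin(\alpha)+(\ddot u,\ddot p,\ddot\omega)(1-\cos(\alpha))
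\]
and replace $t$ by $t(1-\sin(\alpha))$.
\item[] Step 3: At the new point, solve (\ref{newton}) with $g=tw/(p\circ\omega)-e$ and take the full step.
\end{itemize}
{\bf end (while)}
\end{algorithm}

\begin{theorem}\label{general}
Suppose that $e^\T w\ge\epsilon$ and that (\ref{cond}) holds for $\epsilon/(4e^\T w)\le t\le1$. Then the
iterates of Algorithm \ref{alg} lie in ${\cal N}(t,\theta)$, and each point of the arcs and segments
between them lies in some ${\cal N}(t,2\theta)$. The algorithm stops with $J(u)-\min J\le p^\T\omega\le\epsilon$ after at most
$\lceil4\Theta^2\nu\log(2e^\T w/\epsilon)\rceil$ iterations.
\end{theorem}
\begin{proof}
Let the current point be in ${\cal N}(t,\theta)$. Put $a=\dot p/p$, $b=\dot\omega/\omega$, $a'=\ddot p/p$, and
$b'=\ddot\omega/\omega$. By Lemmas \ref{size} and \ref{stage}, $a$ and $b$ have norm at most $\Theta\nu$,
and $a'$ and $b'$ have norm at most $2\Theta^3\nu^2$. Let $0\le s=\sin(\alpha)\le1/(4\Theta^2\nu)\le1/16$ and
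$\beta=1-\cos(\alpha)\le s^2$. The relative change of each component of $(p,\omega)$ is at most
$3/(8\Theta)$, so the arc is in ${\cal F}^o$. Using $a+b=e$, $a'+b'=-2a\circ b$, and $s^2-2\beta=-\beta^2$, we get
\[
\frac{p(\alpha)\circ\omega(\alpha)}{p\circ\omega}=(1-s)e+\varrho,\qquad
\varrho=(a'\circ b'-a\circ b)\beta^2-(a\circ b'+a'\circ b)s\beta .
\]
Hence $\|\varrho\|_*\le(\frac1{64}+\frac1{256}+\frac1{16})\Theta^{-2}\le0.83\theta$, and
\[
\left\|\frac{p(\alpha)\circ\omega(\alpha)}{(1-s)tw}-e\right\|_*\le\theta+\frac{1+\theta}{1-s}\,0.83\theta\le2\theta .
\]
In Step 3, $\|g\|_*\le2.11\theta$. The relative changes therefore have norm at most
$2.11\Theta\theta<1$, and the segment is in ${\cal F}^o$. After a fraction $\zeta\in[0,1]$ of this step, the
products are $(1-\zeta)p\circ\omega+\zeta tw+\zeta^2\Delta p\circ\Delta\omega$. Their relative distance from
$tw$ is at most
\[
2\theta(1-\zeta)+1.05\,\zeta^2(2.11\Theta\theta)^2\le2\theta(1-\zeta)+\zeta^2\theta .
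\]
This proves the statements about the neighborhoods. Each iteration multiplies $t$ by
$1-1/(4\Theta^2\nu)$, which gives the count. At termination $p^\T\omega\le(1+\theta)t\,e^\T w\le\epsilon$.
\end{proof}

We will use two initial points. Both have the form
\[
\lambda^0=\Lambda e-\tfrac12\nabla J(u^0),\qquad \gamma^0=\Lambda e+\tfrac12\nabla J(u^0).
\]
The {\it cold start} is that of \cite{yang13} with another constant: $u^0=0$ and
$\Lambda=100(1+\|c\|_\infty)$. It has $\chi\le1.011$ and $e^\T w=2n\Lambda$.

For an unstable plant, the cost of $u=0$ is in general exponential in $N$, and from some initial
states so is the cost of every admissible input. For such plants we assume that an input
$\hat u$ with {\it margin} $\delta>0$ is given, which means $\|\hat u\|_\infty\le1-\delta$. Put
$\hat J=1+J(\hat u)$. The {\it warm start} takes $\Lambda=4\hat J/\delta$ and takes for $u^0$ the unconstrained minimizer of
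\[
J(u)+4\hat J\delta^{-2}\|u-\hat u\|^2,
\]
which costs one Riccati recursion. Comparison with $u=\hat u$ gives $J(u^0)\le\hat J$ and
$\|u^0-\hat u\|\le\delta/2$, and then $\|\nabla J(u^0)\|\le\Lambda$. Therefore
\begin{equation}
p^0\ge(\delta/2)e,\qquad \hat J\le w_j\le3\Lambda,\qquad \chi\le12/\delta .
\label{warm}
\end{equation}

\section{Convergence Analysis}

The first lemma conjugates the Hessian by exponential weights, a device due to Combes and
Thomas \cite{ct73}. The conjugated Hessian turns out to remain monotone, and for this reason no
condition number enters the bound.

\begin{lemma}\label{window}
There is a stage norm with $\nu^2\le2\sqrt2\,m(1+\tau)$ such that $\|S(D)\|_*\le1$ for every diagonal $D>0$.
\end{lemma}
\begin{proof}
Let $\beta=1+1/(\sqrt2\,\tau+0.4)$. For a stage $l$, let $E_l$ multiply the block of stage $k$ by
$\beta^{-|k-l|}$, and define
\[
\|h\|_*=\max_l\|E_lh\|.
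\]
This is a stage norm, and
\[
\frac{\nu^2}{2m}\le1+\frac2{\beta^2-1}\le1+\frac1{\beta-1}\le\sqrt2\,(1+\tau).
\]

Fix $E=E_l$ and $u\in\R^n$, and put $x=\Phi u$ and $x^\pm=E^{\pm1}\Phi E^{\mp1}u$. Since $E$ commutes with
block diagonal matrices,
\[
u^\T EHE^{-1}u=u^\T\bar Ru+\langle x^-,x^+\rangle .
\]
We have $E^{\pm1}\bar AE^{\mp1}=\bar AZ^{\pm1}$, where $Z$ multiplies each stage by $\beta$ or by $\beta^{-1}$.
Thus $(I-\bar AZ^{\pm1})x^\pm=\bar Bu$. Multiplying by $M^{-1}$ and using $M^{-1}\bar A=M^{-1}-I$ gives
\[
x^\pm-x=(M^{-1}-I)(Z^{\pm1}-I)x^\pm,\qquad
|x^\pm-x|_Q\le\tau(\beta-1)|x^\pm|_Q\le\frac{|x^\pm|_Q}{\sqrt2}.
\]
Either $x=x^+=x^-=0$, or each of $x^+$ and $x^-$ makes an angle of at most $45$ degrees with $x$. In both
cases $\langle x^-,x^+\rangle\ge0$. Consequently $X=D^{-1/2}EHE^{-1}D^{-1/2}$ satisfies $h^\T Xh\ge0$, and
so $\|(I+X)h\|\ge\|h\|$, for all $h$. Since $ES(D)E^{-1}=(I+X)^{-1}$, we obtain
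$\|E_lS(D)h\|\le\|E_lh\|$ for every $l$.
\end{proof}

With $\rho=1$ and the cold start, $\Theta\le2.1$ and $4\Theta^2\nu\le30\sqrt{m(1+\tau)}$. Theorem
\ref{general} gives our first main result.

\begin{theorem}\label{memory}
For every plant, initial state, and reference, Algorithm \ref{alg} with the cold start finds an
admissible input with $J(u)-\min J\le\epsilon$ in at most
\[
\left\lceil30\sqrt{m(1+\tau)}\ \log\frac{400\,n(1+\|c\|_\infty)}{\epsilon}\right\rceil
\]
iterations.
\end{theorem}

\begin{remark}
The proof applies without change to time-varying $A_k$, $B_k$, $Q_k>0$, and $R_k\ge0$. For the
plant $x_{k+1}=ax_k+u_k$ with $0<a<1$ and unit weights, the theorem gives $O((1-a)^{-1/2})$
iterations per digit for all $N$. The condition number of $H$ is of order $(1-a)^{-2}$ for large
$N$, so the usual bound for the fast gradient method is $O((1-a)^{-1})$.
\end{remark}

For an unstable plant $\tau$ is exponential in $N$, and we need another description of $S(D)$. Put
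\[
F=(\bar R+D)^{-1},\qquad Y=M\bar Q^{-1}M^\T+\bar BF\bar B^\T .
\]
The matrix inversion lemma gives
\begin{equation}
S(D)=D^{1/2}FD^{1/2}-D^{1/2}F\bar B^\T\,Y^{-1}\,\bar BFD^{1/2}.
\label{wood}
\end{equation}
All factors except $Y^{-1}$ are block diagonal, and $Y$ is block tridiagonal. Moreover,
$\|D^{1/2}FD^{1/2}\|\le1$ and $\|D^{1/2}F\|^2\le\|F\|\le\|R^{-1}\|$. In particular, $\|Y\|$ is bounded in
terms of the plant.

\begin{lemma}\label{unstable}
Let $(A,B)$ be stabilizable and $\bar d\ge2$.
\begin{itemize}
\item[(i)] If no pole is on the unit circle, there is a stage norm with $\nu\le C\sqrt{\log\bar d}$ such
that $\|S(D)\|_*\le C$ whenever $0<D\le\bar dI$. The constant $C$ depends only on the plant.
\item[(ii)] If all but at most $s$ blocks of $D>0$ have norm at most $\bar d$, then $\|S(D)\|_*\le C$ in the norm
$\|h\|_*=\max_k\|h_k\|$. The constant $C$ depends only on the plant, $\bar d$, and $s$.
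\end{itemize}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}\label{hyper}
Let $(A,B)$ be stabilizable, let $\hat u$ have margin $\delta$, and put $L=\log(2N\hat J/\epsilon)$. With the
warm start and a suitable step size, Algorithm \ref{alg} reaches $J(u)-\min J\le\epsilon$ within the
following numbers of iterations.
\begin{itemize}
\item[(i)] If no pole is on the unit circle: $CL^{3/2}$, where $C$ depends only on the plant and $\delta$.
\item[(ii)] For the regulator problem, with arbitrary poles: $CL$, where $C$ depends only on the plant,
$\delta$, and an upper bound on $\hat J$.
\end{itemize}
\end{theorem}
\begin{proof}
By (\ref{warm}), $\chi=O(1)$ and $\log(2e^\T w/\epsilon)=O(L)$.

(i) Apply the second relation of (\ref{gap}) to the initial point and a point of the path. This gives
$\omega^\T p^0\le2e^\T w$, so $\omega_j\le4e^\T w/\delta$. Since $\omega_j/p_j=\omega_j^2/(tw_j)$, there is a
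$\bar d$ with $\log\bar d=O(L)$ such that $2D(t)\le\bar dI$ for all $t\ge\epsilon/(4e^\T w)$. Lemma
\ref{unstable}(i) and Theorem \ref{general} finish the proof.

(ii) The input $u(t)$ on the path minimizes $J+t\varphi$, where $\varphi=-\sum_jw_j\log p_j$, and $u(1)=u^0$.
Add the inequality $(J+t\varphi)(u(t))\le(J+t\varphi)(u^0)$ to $t$ times the inequality
$(J+\varphi)(u^0)\le(J+\varphi)(u(t))$. The result is $J(u(t))\le J(u^0)\le\hat J$. Hence
$\|u(t)\|^2\le2\|R^{-1}\|\hat J$, and at most $8\|R^{-1}\|\hat J$ stages contain an input of modulus above $1/2$.
In the other stages $p_j\ge1/2$, so the entries of $D(t)$ are at most $24\Lambda$. Now use
Lemma \ref{unstable}(ii) and Theorem \ref{general}.
\end{proof}

If $x_0$ can be driven asymptotically to the origin with margin $\delta$, then $\hat J$ in (ii) can be
taken independent of $N$: steer the state close to the origin and continue with a stabilizing linear
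feedback.

\section{Lower Bounds for Plants with Poles on the Unit Circle}

A {\it step of degree $q$} is a continuous curve in ${\cal F}^o$, parameterized by $[0,1]$, on which
$(p,\omega)$ is a vector of polynomials of degree at most $q$ times one scalar function with values in
$[1/2,1]$. We make no assumption on how the step is computed. Segments have degree $1$ and Taylor arcs of
order $q$ have degree $q$. The ellipses of \cite{yang13} have degree $2$ in the parameter
$\tan(\alpha/2)$.

Let $\Gamma\ge1$ and $\mu_+>\mu_->0$. A {\it passage} is a continuous curve in ${\cal F}^o$ that begins with
$\mu=\mu_+$, ends with $\mu=\mu_-$, and satisfies
\begin{equation}
\mu_-\le\mu\le\mu_+,\qquad \mu/\Gamma\le p_j\omega_j\le\Gamma\mu_+\quad\mbox{for all }j.
\label{passage}
\end{equation}
Two classes of methods produce passages.
\begin{itemize}
\item A trajectory that goes from $\mu\ge\mu_+$ to $\mu\le\mu_-$ inside the {\it two-sided neighborhood}
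$\mu/\Gamma\le p_j\omega_j\le\Gamma\mu$ of \cite{cg08} contains a passage. This covers the methods that stay in the usual
Euclidean neighborhood, including that of \cite{yang13}, and it covers Algorithm \ref{alg}.
\item Consider a long-step method that only maintains $p_j\omega_j\ge\mu/\Gamma$ and $\mu\le\mu_+$, starts at
$p\circ\omega=\mu_+e$, and takes steps of length at most one along (\ref{newton}) with
$g=\varsigma\mu e/(p\circ\omega)-e$, $0\le\varsigma\le1$. By the inequality of the arithmetic and geometric
means, a product $\pi_j$ stays below $\max\{\pi_j,\mu^2/\pi_j\}\le\max\{\pi_j,\Gamma\mu\}$ during a step.
So (\ref{passage}) holds until $\mu$ reaches $\mu_-$.
\end{itemize}

\begin{lemma}\label{basic}
A passage has the following properties, where $a>0$.
\begin{itemize}
\item[(i)] Each of its steps of degree $q$ can be cut into $\lceil100q^3\Gamma^2\mu_+/\mu_-\rceil$ pieces such that,
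if $\lambda_i=\gamma_i$ somewhere on a piece, then $|\lambda_i-\gamma_i|\le4\Gamma\mu_+$ on the whole piece.
\item[(ii)] At the first point, $\lambda_j-\gamma_j\le a$ implies $y_j\ge\min\{1/(2\Gamma^2),\ \mu_+/(2\Gamma a)\}$.
\item[(iii)] At the last point, the slacks $y_j$ with $\lambda_j-\gamma_j\ge a$ have sum at most $2n\mu_-/a$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Cut $[0,1]$ into equal intervals and apply Lemma \ref{poly}, with $\beta=4\Gamma^2\mu_+/\mu_-$, to
the polynomials of a multiplier and its slack. On each piece these polynomials vary by a factor of at most
$\exp(0.64)<2$, so each multiplier varies by a factor of at most $4$. Since $\max\{y_i,z_i\}\ge1$, the equality
$\lambda_i=\gamma_i$ implies that both are at most $\Gamma\mu_+$.

(ii) If $y_j<1/(2\Gamma^2)$, then $\gamma_j\le\Gamma\mu_+\le\lambda_j/2$. Hence $\lambda_j\le2a$ and
$y_j\ge\mu_+/(2\Gamma a)$.

(iii) These indices have $\lambda_j\ge a$, and $\lambda^\T y\le2n\mu_-$.
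\end{proof}

The idea of the lower bound is as follows. A pole on the unit circle accumulates the effects of a
large set ${\cal B}$ of almost saturated inputs. When $\mu$ falls by a constant factor, their slacks shrink,
and the accumulated change makes about $\sqrt n$ other inputs, forming a set ${\cal K}$, switch from one
bound toward the other. The references make them switch at different values of $\mu$, and one step can
contain only a few switches. The use of many weak constraints to steer the central path goes
back to \cite{ty96,dnt08}.

\begin{lemma}\label{key}
Fix $\kappa,\Gamma\ge1$. Let $n$ be sufficiently large, $K=\lceil\sqrt{n\log n}\rceil$, $h>0$, and
\[
\sigma=5\kappa Kh,\qquad \mu_-=K^2h/n,\qquad \mu_+=264\,\Gamma\kappa^4\mu_- .
\]
Let ${\cal I}\subset\{1,\ldots,n\}$ be the disjoint union of ${\cal K}$ and ${\cal B}$, with $|{\cal K}|=K$ and
$|{\cal B}|\ge n/\kappa$. Let $G$ be a matrix indexed by ${\cal I}\times{\cal I}$ such that
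\begin{itemize}
\item[(a)] $h\le G_{ij}\le\kappa h$ for all $i,j\in{\cal I}$;
\item[(b)] its rows in ${\cal K}$ form a matrix $G^0+G^1$ with ${\rm rank}\,G^0\le\kappa$ and $|G^1_{ij}|\le\kappa hK/n$.
\end{itemize}
Then there are numbers $b_i\in[-2\sigma,-\sigma]$ for $i\in{\cal K}$ such that, with $b_i=0$ on ${\cal B}$, every
passage along which
\begin{equation}
\Big|\lambda_i-\gamma_i-b_i-\sum_{j\in{\cal I}}G_{ij}y_j\Big|\le\kappa h\qquad(i\in{\cal I})
\label{model}
\end{equation}
needs at least $c_0q^{-3}\sqrt{n/\log n}$ steps of degree $q$. Here $c_0>0$ depends only on $\kappa$ and $\Gamma$.
If the hypotheses hold with $K=\lceil\sqrt n\rceil$ and the rows of $G^0$ are identical, the bound is
$c_0q^{-3}\sqrt n$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}\label{lower}
Fix a plant with $(A,B)$ stabilizable and a pole on the unit circle, and fix $\Gamma\ge1$. There are
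constants $c_0,\delta_0,C>0$ such that, for all large $N$, some problem (\ref{sys}), (\ref{cost}) and some
$\mu_-\ge1$ and $\mu_+=C\mu_-$ have the following properties.
\begin{itemize}
\item[(i)] The initial state and the references are bounded by a polynomial in $N$. For each $\delta\le\delta_0$,
so is the cost of some input with margin $\delta$.
\item[(ii)] Every point of ${\cal F}^o$ with $\|u\|_\infty<1-N^{-2}$ has $\mu>\mu_+$.
\item[(iii)] For every $q$, every passage needs at least $c_0q^{-3}\sqrt{N/\log N}$ steps of degree $q$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
Theorems \ref{hyper}(i) and \ref{lower} concern the same class of problems: fixed margin,
polynomial $\hat J$, and polynomial accuracy. By (ii), both starts of Section 5 have $\mu>\mu_+$, and a gap
$p^\T\omega\le1$ requires $\mu<\mu_-$. For this class, the worst-case number of steps of bounded degree in a wide
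enough two-sided neighborhood is therefore $O(\log^{3/2}N)$ if no pole is on the unit circle. Otherwise it lies between
$\Omega(\sqrt{N/\log N})$ and $O(\sqrt N\log N)$.
\end{remark}

\begin{theorem}\label{sharp}
Consider the integrator $x_{k+1}=x_k+e^\T u_k$ with $m$ inputs and unit weights. If $mN$ is sufficiently
large, there are references and values $\mu_\pm$ with $\mu_+/\mu_-=O(\Gamma)$ for which every passage needs at least
\[
c_0q^{-3}\sqrt{mN}\ \ge\ c_0q^{-3}\sqrt{m(1+\tau)}
\]
steps of degree $q$. The constant $c_0>0$ depends only on $\Gamma$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\section{Two Design Examples}

\subsection{The sampled oscillator}

The example in \cite{yang13} has $h=T/N$,
\[
A=\left[\begin{array}{cc}1&h\\-h&1\end{array}\right],\quad B=\left[\begin{array}{c}0\\h\end{array}\right],\quad
P=\diag(2,1),\quad Q=hP,\quad R=6h .
\]
Since $\|A^k\|^2\le\exp(Th)$ for $k\le N$, the diagonal entries of $\Phi^\T\bar Q\Phi$ are at most
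$2h^2(T+1)\exp(Th)$. Let $S'$ be the subtracted term in (\ref{wood}). We have $0\le S'\le I$ and
$\bar B^\T Y^{-1}\bar B\le\Phi^\T\bar Q\Phi$, so
\[
(S'^2)_{kk}\le S'_{kk}\le\beta^2:=h(T+1)\exp(Th)/3 .
\]
Thus $\|S'g\|_\infty\le\beta\|g\|$. In the mixed norm $\|g\|_*=\max\{\|g\|_\infty,\beta\|g\|\}$, of the type used in
\cite{ls19}, condition (\ref{cond}) holds with
\[
\rho=2,\qquad \nu^2=2\max\{1,\ T(T+1)\exp(Th)/3\}.
\]
For fixed $T$, the number of iterations per digit therefore stays bounded as $N\to\infty$, which is
consistent with the small count reported in \cite{yang13}. Suppose instead that the oscillator is sampled exactly
with a small fixed period and that $T$ grows. Then its poles are on the unit circle, and Theorem \ref{lower}
applies. Refining the mesh and lengthening the prediction time have different worst-case costs.

\subsection{A regulator that attains the classical bound}

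The second example has no references. Its inputs are $(u_1,u_2)$, its states are
$(\zeta,\eta_1,\eta_2,\psi,a_0,a_1,a_2)$, and all weights are identity matrices. The states $a_0,a_1,a_2$ are constant, and
\[
\zeta^+=\zeta+u_1+u_2+a_0,\qquad\eta_1^+=u_1+a_1,\qquad\eta_2^+=u_2+\psi,\qquad\psi^+=\psi+a_2 .
\]
This is an integrator together with an uncontrollable model of step and ramp disturbances.

\begin{theorem}\label{regul}
Fix $\Gamma$ and $q$. For large $N$ this regulator problem has an initial state of norm $O(N^{3/2})$ for
which every passage from $\mu_+=14400\,\Gamma K^2$ to $\mu_-=K^2$, with $K=\lceil\sqrt N\rceil$, needs
$\Omega(\sqrt N)$ steps of degree $q$.
\end{theorem}
\begin{proof}
Take $\zeta=\eta_1=\eta_2=0$, $a_0=-2$, $a_1=-2-NK$, $a_2=-20N$, and $\psi=40NK-2$ at time zero. Let $f_{l,k}$ be the value of
$\lambda-\gamma=-\nabla J$ for input $l$ at stage $k$. Then
\[
f_{1,k}=NK+2y_{1,k}+W_k,\qquad f_{2,k}=20N(k-2K)+2y_{2,k}+W_k,
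\]
where $W_k=\sum_j(N-\max\{k,j\})(y_{1,j}+y_{2,j})\ge0$. Note that $0\le W_k-W_{k+1}\le4N$.

At the last point, all $f_{1,k}$, and all $f_{2,k}$ with $k\ge3K$, are at least $NK$. By Lemma \ref{basic}(iii), their slacks have
sum at most $4K$. The other slacks $y_{2,k}$ have sum at most $6K$. So $W_k\le10NK$, and $f_{2,k}<0$ for $k<K$.

At the first point, suppose that $W_K<40NK$. Then $f_{1,k}\le45NK$ for $k\ge K$, and Lemma \ref{basic}(ii) gives
$y_{1,k}\ge160K/N$ for these $k$. This implies $W_K\ge(N^2/4)(160K/N)=40NK$, a contradiction. Hence $W_K\ge40NK$, and
$f_{2,k}\ge0$ for $k<K$.

Each of $f_{2,0},\ldots,f_{2,K-1}$ therefore vanishes somewhere on the passage. At every point,
$f_{2,k+1}-f_{2,k}\ge12N$. By Lemma \ref{basic}(i), at most $1+8\Gamma\mu_+/(12N)=O(1)$ of them vanish on one piece,
and a step has $O(1)$ pieces.
\end{proof}

The method of \cite{yang13} starts at $\mu=4(1+\|c\|^2)>\mu_+$, so it needs $\Omega(\sqrt n)$ iterations on this problem.

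\section{Conclusions}

For input-constrained LQR design, the factor $\sqrt N$ in the classical iteration bound can be replaced
by the square root of the memory of the plant. For a stabilizable plant it can be replaced by a
power of $\log N$ exactly when no pole is on the unit circle. The lower bounds concern methods whose
trajectories contain passages. They do not exclude faster methods that deliberately make a few complementarity products
large, as reweighted barriers do, or methods of other kinds. Theorem \ref{lower} is a factor
$\sqrt{\log N}$ short of the classical bound, although Theorems \ref{sharp} and \ref{regul} are not. We have not
treated state constraints, and we report no numerical experiments.

\section{Appendix A: Proofs of Technical Results}

\noindent{\it Proof of Lemma \ref{unstable}:}

We begin with (ii). Fix a matrix $K_0$ such that $A+BK_0$ has all its eigenvalues inside the unit circle.
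Given $g=(g_0,\ldots,g_{N-1})$, run the system $x_{k+1}=Ax_k+Bu_k+g_k$ from $x_0=0$, with $u_k=0$ in the exceptional
stages and $u_k=K_0x_k$ in the others. A transition matrix of this system is a product of at most $s$ copies of $A$
and at most $s+1$ powers of $A+BK_0$. Its norm therefore decays exponentially in its length, and
$\|x\|+\|u\|\le C_s\|g\|$, where $C_s$ depends on the plant and $s$. Thus
\[
g=Mx-\bar Bu,\qquad x^\T\bar Qx+u^\T F^{-1}u\le C_s'\,\bar d\,\|g\|^2 .
\]
Lemma \ref{onto} with $V=[M\bar Q^{-1/2},\ \bar BF^{1/2}]$ gives
\begin{equation}
Y\ge I/(C_s'\bar d).
\label{Ylow}
\end{equation}
By Lemma \ref{decay} and (\ref{wood}), the blocks of $S(D)$ decay exponentially away from the diagonal. This proves (ii).

For (i), constants depend only on the plant. Let $E$ be the injection of $\R^r$ into stage $0$, and put
$Y_1=Y+EE^\T$. Given $g$, solve $x_{k+1}=Ax_k+g_k$ on the stable subspace of $A$ forward from zero at time $0$,
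and on the unstable subspace backward from zero at time $N$. Then $\|x_0\|+\|x\|\le C\|g\|$ and
$g=Mx-EAx_0$. Lemma \ref{onto} with $V=[M\bar Q^{-1/2},\ E]$ bounds $Y_1$ from below by a constant. By Lemma \ref{decay},
$\|(Y_1^{-1})_{kl}\|\le C\beta^{|k-l|}$ for a constant $0<\beta<1$. Applying the resolvent identity twice gives
\[
Y^{-1}=Y_1^{-1}+Y_1^{-1}E\left(I+E^\T Y^{-1}E\right)E^\T Y_1^{-1}.
\]
By (\ref{Ylow}) with $s=0$, the middle factor has norm at most $C\bar d$. Hence (\ref{wood}) yields
\[
\|S(D)_{kl}\|\le C\beta^{|k-l|}+C\bar d\,\beta^{k+l}.
\]
Choose an integer $\ell=O(\log\bar d)$ with $\bar d\beta^{\ell/2}\le1$. Then
$\|S(D)_{kl}\|\le2C\beta^{|k-l|/2}$ whenever $\max\{k,l\}\ge\ell$. Define
\[
\|h\|_*=\max\Big\{\max_k\|h_k\|,\ \Big(\sum_{k<\ell}\|h_k\|^2\Big)^{1/2}\Big\},
\]
so that $\nu\le\sqrt{2m\ell}$. The part of $S(D)$ with $k,l<\ell$ has spectral norm at most one, and therefore
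induced norm at most one. The remaining part maps $h$ to a vector whose blocks have norm at most $C'\|h\|_*$, and
at most $C'\beta^{(\ell-k)/2}\|h\|_*$ for $k<\ell$. Its induced norm is also bounded by a constant. \qed

\bigskip
\noindent{\it Proof of Lemma \ref{key}:}

Constants depend only on $\kappa$ and $\Gamma$. For now let the $b_i\in[-2\sigma,-\sigma]$, $i\in{\cal K}$, be
arbitrary. Write $y$ for $(y_j)_{j\in{\cal I}}$, and put $\Pi=e^\T y$.

Suppose that $\Pi<11\kappa K$ at the first point. By (a) and (\ref{model}), $\lambda_j-\gamma_j\le12\kappa^2Kh$ on
${\cal B}$. For large $n$, Lemma \ref{basic}(ii) gives $y_j\ge11\kappa^2K/n$ on ${\cal B}$, so $\Pi\ge11\kappa K$, a
contradiction. Hence, at the first point,
\[
\lambda_i-\gamma_i\ge-2\sigma+11\kappa Kh-\kappa h\ge0\qquad(i\in{\cal K}).
\]
Suppose that $\Pi>4K$ at the last point. As $K\ge\kappa$, we have $\lambda_j-\gamma_j\ge3Kh$ on ${\cal B}$. Lemma
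\ref{basic}(iii) and $y_i\le2$ give $\Pi\le2K/3+2K$, a contradiction. Hence, at the last point,
\[
\lambda_i-\gamma_i\le-\sigma+4\kappa Kh+\kappa h\le0\qquad(i\in{\cal K}).
\]
So for each $i\in{\cal K}$ the passage has a point with $\lambda_i=\gamma_i$.

Cut the passage into pieces as in Lemma \ref{basic}(i), with $O(q^3)$ pieces per step, and select one point in
each piece. Let $i\in{\cal K}$, and consider the selected point of a piece on which $\lambda_i-\gamma_i$ vanishes. Since
$h\le\mu_-$, this point has $|b_i+(Gy)_i|=O(\mu_-)$. Then $h\Pi\le2\sigma+O(\mu_-)$, so $\Pi=O(K)$, and
(b) gives $\|G^1y\|_\infty=O(\mu_-)$. Therefore, for a constant $C_1$ and $\Delta=C_1\mu_-$,
\begin{equation}
|b_i+(G^0y)_i|\le\Delta,\qquad\|G^0y\|_\infty\le C_1Kh .
\label{serve}
\end{equation}
It remains to choose $b$ so that many points are needed to satisfy (\ref{serve}) for all $i\in{\cal K}$.

If the rows of $G^0$ are identical and $K=\lceil\sqrt n\rceil$, take the $b_i$ equally spaced at distance $\sigma/K$.
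One point satisfies (\ref{serve}) for at most $1+2\Delta K/\sigma=O(1)$ indices. So there are $\Omega(\sqrt n)$ pieces.

In the general case, the vectors $G^0y$ in (\ref{serve}) lie in a ball of radius $C_1Kh$, for the maximum
norm, in a subspace of dimension at most $\kappa$. By the usual volume argument, this ball has a $\Delta$-net with at most
$(1+2n/K)^\kappa\le n^\kappa$ elements. Let
\[
\ell=\left\lfloor\min\left\{\frac{\sigma}{12\Delta},\ \frac K{\kappa\log n}\right\}\right\rfloor
=\Omega\left(\sqrt{n/\log n}\right),
\]
and choose the $b_i$ independently and uniformly in $[-2\sigma,-\sigma]$. Fix $\ell$ elements of the net, with repetition allowed. The
probability that each $-b_i$ is within $2\Delta$ of the $i$th component of one of them is at most
$(4\Delta\ell/\sigma)^K\le3^{-K}$. There are at most $n^{\kappa\ell}\le\exp(K)$ choices of these elements, so for some $b$
none of these events occurs. For this $b$, every passage that satisfies (\ref{model}) has more than $\ell$ pieces. \qed

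\bigskip
\noindent{\it Proof of Theorem \ref{lower}:}

Constants depend only on the plant and $\Gamma$. A scalar input $i\in\{1,\ldots,n\}$ has a stage $k_i$ and acts
through a column $B_i$ of $B$. Let $\xi_i$ be the $i$th column of $\Phi$. Its state at time $k$ is
$\xi_i(k)=A^{k-1-k_i}B_i$ for $k>k_i$, and zero otherwise. Thus $H_{ij}=\bar R_{ij}+\langle\xi_i,\xi_j\rangle$.

\medskip
{\it Step 1: the modes.} Write $B_i=B_i'+B_i''$, where $B_i''$ is in the invariant subspace of the poles outside the
unit circle and $B_i'$ is in that of the other poles. The matrix $A$ is invertible on the first subspace. Put
\[
g_i=A^{-1-k_i}B_i'',\qquad
\eta_i(k)=\left\{\begin{array}{rl}A^{k-1-k_i}B_i',&k>k_i,\\ -A^{k-1-k_i}B_i'',&k\le k_i.\end{array}\right.
\]
Then $\xi_i(k)=\eta_i(k)+A^kg_i$. By stabilizability, some column of $B$ excites a pole on the unit circle. Take a column
$B_*$ of $B$ for which $A^kB_*'$ has the largest order of growth. By the Jordan form, for some integer $d\ge1$,
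\begin{equation}
A^kB_*'=k^{d-1}\sum_l\zeta_l^ka_l+o(k^{d-1}),\qquad
\|\eta_i(k)\|\le C(1+|k-k_i|)^{d-1}\ \mbox{ for all }i,
\label{jordan}
\end{equation}
where the sum is not empty, the $\zeta_l$ are distinct numbers of modulus one, and the complex vectors $a_l$ are not zero.

\medskip
{\it Step 2: removal of the unstable modes.} By the Cayley--Hamilton theorem, there is a set ${\cal S}$ of inputs with
stages below $r$ such that $(g_s)_{s\in{\cal S}}$ is a basis of the span of all $g_i$. It does not depend on $N$, and it may be empty.
For $j\notin{\cal S}$ write $g_j=\sum_s\alpha_{sj}g_s$. The coefficients $\alpha_{sj}$ decay exponentially in $k_j$. Put
\[
\tilde\eta_j=\xi_j-\sum_s\alpha_{sj}\xi_s=\eta_j-\sum_s\alpha_{sj}\eta_s,\qquad\mbox{so that}\quad
\|\tilde\eta_j(k)\|=O(N^{d-1}).
\]
Let $V$ be the span of the $\xi_s$, $s\in{\cal S}$. For $\xi=\sum_s\beta_s\xi_s$ and $g=\sum_s\beta_sg_s$, we have
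$\xi(k)=A^kg+O(N^{d-1}\|\beta\|)$ and $\|\beta\|\le C\|g\|$. Also $\|A^kg\|\le C\vartheta^{N-k}\|A^Ng\|$ for $0\le k\le N$, with a
constant $\vartheta<1$. For large $N$, the last state $\xi(N)$ shows that $\|A^Ng\|\le C|\xi|_Q$. Therefore
\begin{equation}
\|\beta\|\le C\vartheta^N|\xi|_Q,\qquad \sum_k\|\xi(k)\|\le C|\xi|_Q\qquad(\xi\in V).
\label{V}
\end{equation}
Let $\varphi_j$ be the orthogonal projection of $\tilde\eta_j$ on $V$. From $|\varphi_j|_Q^2=\langle\varphi_j,\tilde\eta_j\rangle$ and
the second bound in (\ref{V}), $|\varphi_j|_Q=O(N^{d-1})$. The component of $\xi_j$ orthogonal to $V$ is
$\xi_j^\perp=\tilde\eta_j-\varphi_j$, and
\begin{equation}
\xi_j=\xi_j^\perp+\sum_s\alpha'_{sj}\xi_s,\qquad\alpha'_{sj}=\alpha_{sj}+O(N^{d-1}\vartheta^N).
\label{perp}
\end{equation}
For $i,j\notin{\cal S}$ define
\[
G_{ij}=\langle\xi_i^\perp,\xi_j^\perp\rangle=\langle\tilde\eta_i,\tilde\eta_j\rangle-\langle\varphi_i,\varphi_j\rangle=O(N^{2d-1}).
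\]

\medskip
{\it Step 3: the hypotheses of Lemma \ref{key}.} The set ${\cal E}$ of integers $k$ with $\max_l|\zeta_l^k-1|\le1/2$ has
bounded gaps. Indeed, by compactness there are finitely many integers $j$ such that every $k$ satisfies
$\max_l|\zeta_l^k-\zeta_l^j|\le1/2$ for one of them, and then $k-j\in{\cal E}$. Let ${\cal I}$ consist of the inputs that act
through the chosen column at the stages in ${\cal E}\cap[N/4,N/2]$. Let ${\cal K}$ be the first $K=\lceil\sqrt{n\log n}\rceil$ of them, and let
${\cal B}$ be the others. Then $|{\cal B}|=\Omega(n)$, and the stages of ${\cal K}$ lie in an interval $[k',k'']$ of length $O(K)$.
For $i\in{\cal I}$, both $\tilde\eta_i-\eta_i$ and $\alpha'_{si}$ are exponentially small in $N$.

Let $i,j\in{\cal I}$, and insert (\ref{jordan}) into $\langle\eta_i,\eta_j\rangle$. The remainder in (\ref{jordan}) and the part $k\le k_i$
contribute to $\eta_i$ a sequence of norm $o(N^{d-1/2})$. The terms with two different frequencies are
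$O(N^{2d-2})$, by summation by parts. The effect of the terminal weight and the term $\langle\varphi_i,\varphi_j\rangle$ are
also $O(N^{2d-2})$. Uniformly in $i$ and $j$, we get
\[
G_{ij}=\Big(\sum_la_l^*Qa_l\ {\rm Re}\,\zeta_l^{k_i-k_j}\Big)
\sum_{\max\{k_i,k_j\}<k\le N}(k-k_i)^{d-1}(k-k_j)^{d-1}+o(N^{2d-1}).
\]
Since $|\zeta_l^{k_i}-\zeta_l^{k_j}|\le1$, each real part is at least $1/2$. So (a) holds with $h$ a positive constant times
$N^{2d-1}$.

For (b), let $i$ range over ${\cal K}$. The restrictions of the $\eta_i$ to $k>k''$ span a space of dimension at most $r$, and so do their
restrictions to $k\le k'$, and so do the $\varphi_i$. Let $G^0$ collect these three contributions to $G_{ij}$. Its rank is at most $3r$.
What is left comes from the times $k'<k\le k''$ and from exponentially small terms. By (\ref{jordan}) it is
$O(K^dN^{d-1})=O(hK/n)$. Thus Lemma \ref{key} applies with a constant $\kappa$. It supplies $\sigma$, $\mu_\pm$, and
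$(b_i)_{i\in{\cal I}}$, and $\mu_-\ge h\ge1$ for large $N$.

\medskip
{\it Step 4: the references.} Let ${\cal Z}$ be the set of inputs outside ${\cal I}\cup{\cal S}$, and put
$\Xi=2n\mu_++4\sigma K$. Extend $b$ by $b_s=0$ on ${\cal S}$ and $b_j=\Xi N^{2d}$ on ${\cal Z}$. Let $\bar u$ be zero on ${\cal S}$ and one
elsewhere. Choose
\[
x_0=-\sum_j\bar u_jg_j,\qquad x^{\rm ref}=\sum_j\bar u_j\eta_j,\qquad u^{\rm ref}=\bar u+\bar R^{-1}b .
\]
These data are polynomially bounded, and $x^{\rm ref}$ is the response to $\bar u$ from $x_0$. Put $v=\bar u-u$, so that $v_j=y_j$ for
$j\notin{\cal S}$. Then
\begin{equation}
J(u)-J(\bar u)=b^\T v+\tfrac12v^\T Hv,\qquad\lambda-\gamma=b+Hv .
\label{inst}
\end{equation}
The input with $\hat u_j=1-\delta$ for $j\notin{\cal S}$ and $\hat u_s=\delta\sum_j\alpha_{sj}=O(\delta)$ for $s\in{\cal S}$ has margin
$\delta$ when $\delta$ is at most a small constant. For this input $\Phi v=\delta\sum_j\tilde\eta_j$, so its cost is polynomial. This proves (i).

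At a point of ${\cal F}^o$ with $\mu\le\mu_+$, (\ref{gap}) gives $J(u)-J(\bar u)\le2n\mu_+$. The inputs in ${\cal K}$ contribute at least
$-4\sigma K$ to $b^\T v$. Hence (\ref{inst}) implies
\begin{equation}
\sum_{j\in{\cal Z}}y_j\le N^{-2d},\qquad|\Phi v|_Q^2\le2\Xi .
\label{frozen}
\end{equation}
Since ${\cal Z}$ is not empty, (ii) follows.

\medskip
{\it Step 5: the relation (\ref{model}).} At a point of a passage, write
\[
\Phi v=\sum_{j\notin{\cal S}}y_j\tilde\eta_j+\sum_s\Big(v_s+\sum_{j\notin{\cal S}}\alpha_{sj}y_j\Big)\xi_s .
\]
The left side and the first sum have polynomial norm. By (\ref{V}), the coefficients in the second sum are $o(1)$.
Moreover $\sum_j\alpha_{sj}y_j=o(1)$, by (\ref{frozen}) on ${\cal Z}$ and by the decay of $\alpha_{sj}$ on ${\cal I}$. Thus $|u_s|=|v_s|\le1/2$,
and $\lambda_s,\gamma_s\le2\Gamma\mu_+$ for $s\in{\cal S}$. Every component of $\bar Rv$ is $O(1)$, so (\ref{inst}) gives
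$\langle\xi_s,\Phi v\rangle=O(\mu_+)$. For $i\in{\cal I}$, (\ref{inst}) and (\ref{perp}) now yield
\[
\lambda_i-\gamma_i-b_i-\sum_{j\in{\cal I}}G_{ij}y_j
=(\bar Rv)_i+\sum_{j\in{\cal Z}}G_{ij}y_j+\sum_s\alpha'_{si}\langle\xi_s,\Phi v\rangle=O(1).
\]
This is at most $\kappa h$ in absolute value for large $N$, and Lemma \ref{key} proves (iii). \qed

\bigskip
\noindent{\it Proof of Theorem \ref{sharp}:}

Here $H=I+G$ with $G_{ij}=N-\max\{k_i,k_j\}$, and $\tau\le N-1$ by (\ref{tau}). Let ${\cal I}$ consist of all inputs with stages below
$N/2$, let ${\cal K}$ be the first $K=\lceil\sqrt n\rceil$ of them, and take $h=N/2$ and $\kappa=6$. For large $n$, the set
${\cal B}={\cal I}\setminus{\cal K}$ has at least $n/6$ elements, and (a) holds. For $i\in{\cal K}$ put $G^0_{ij}=N-k_j$. These rows are identical, and
$|G_{ij}-G^0_{ij}|\le k_i\le K/m=2hK/n$, so (b) holds. Take $b$ from the last case of Lemma \ref{key}, and define the
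references as in Step 4 above, with ${\cal S}=\emptyset$ and $d=1$. The bounds (\ref{frozen}) hold as before. By (\ref{inst}), the
left side of (\ref{model}) is at most $y_i+N\cdot N^{-2}\le3\le\kappa h$. Lemma \ref{key} gives the claim. \qed

\end{document}
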